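\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\J}{\mathcal{J}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\xh}{\hat{x}}
\newcommand{\lh}{\hat{\ell}}

\title{Laminar Regret Decomposition by a Single Cancellation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Large extensive-form games are commonly solved by running a separate regret
minimizer at every decision point. The \emph{laminar regret decomposition} of
Farina, Kroer, and Sandholm justifies this for convex decision sets and convex
local losses. It consists of an exact recurrence for the regret of each
subtree, and a bound on the overall regret by a reach-weighted sum of local
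regrets. We derive both statements, in full generality, from one cancellation
in a finite sum. The bound takes a few lines and needs no induction, subtree
regrets, nested minimization, or hybrid strategies. The recurrence follows by
using the cancellation once more. The cancellation is adapted from the flow
proof of the performance difference lemma for Markov decision processes, and
we prove it from scratch.
\end{abstract}

\section{Introduction}

\emph{Counterfactual regret minimization (CFR)} \citep{Zinkevich07} reduces
learning in an extensive-form game to many small learning problems, one per
decision point. Its variants are behind the main successes of computer poker
\citep{Bowling15,Brown18}. \citet{Farina19a} extended the reduction from
simplexes and linear losses to compact convex decision sets and convex local
losses. Their result, the \emph{laminar regret decomposition (LRD)}, has two
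parts. Their Theorem~1 expresses the regret of a subtree through the regrets
of the subtrees below it. Their Theorem~2, on which the algorithms rest, bounds
the overall regret in terms of local regrets.

The existing proofs work through the tree one level at a time.
\citet{Farina19a} split the minimization over a subtree into nested
minimizations, relax the resulting recurrence to an inequality, and finish by
induction. \citet{Farina19b} analyze Cartesian products and convex hulls
separately, for linear losses, and compose the two analyses inductively. A
third route fixes the comparator and shows that the regret against it
\emph{equals} a weighted sum of local terms. This identity is obtained by
unrolling a subtree recurrence in \citet{Gibson13} and \citet{Zhou18} for
linear losses, and in \citet[Lemma~5.1]{Liu23} for losses with a dilated
regularizer. The last of these is the closest earlier statement to our
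Lemma~\ref{lem:main}, and the linear case is by now a standard tool
\citep{Li26,Sullins26}. Finally, \citet[Lemma~E.1]{Bai22} handle linear losses
with a chain of hybrid strategies that follow the comparator down to some depth
and the learner below it.

In this paper we sum over all decision points at once. The learner's value at
a decision point occurs in two local regrets: with a plus sign at that point,
and with a minus sign at its parent. Under the comparator's reach weights the
two occurrences cancel. What remains is the learner's loss minus the
comparator's loss, and this proves the bound. The same cancellation, applied to
a different vector, proves the recurrence. Neither theorem is used to prove the
other.

The idea comes from Markov decision processes (MDPs). There the fixed-comparator
identity is the \emph{performance difference lemma} \citep{Kakade02}.
\citet{EvenDar09} used it to analyze one learner per state, and \citet{Neu17}
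gave a regularized version. Equation~\eqref{eq:cancel} below is the analogue of
the flow identity with which \citet[Lemma~2]{Cheng20} and
\citet[Lemma~3]{ODonoghue22} prove that lemma, and it also underlies
potential-based reward shaping \citep{Ng99}. We claim neither this device nor
the theorems as new. Our contribution is to show that the device, applied
directly to the decision tree, replaces the level-by-level arguments above and
gives both parts of LRD.

\section{Regret Minimization}

We use the usual online protocol \citep{Zinkevich03}. In rounds $t=1,\dots,T$ a
learner picks $x^t\in X$ and is then shown a loss $\ell^t:X\to\R$. Its
\emph{cumulative regret} is
\[
  R^T := \max_{\xh\in X}\ \sum_{t=1}^T\big(\ell^t(x^t)-\ell^t(\xh)\big),
\]
and we call $\xh$ the \emph{comparator}. Nothing below depends on how the
points $x^t$ are chosen. A maximum or minimum that is not attained is to be
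read as a supremum or infimum.

\section{Sequential Decision Making}

The model is that of \citet{Farina19a}. There is a finite set $\J$ of decision
points. Point $j$ has a finite action set $A_j$ and a nonempty compact convex
set $X_j$ of probability distributions on $A_j$. The points that can come
directly after action $a$ at $j$ form a set $\C_{j,a}$, possibly empty. These
sets make $\J$ a tree with root $r$: the root lies in none of them, and every
other point lies in exactly one. We write $\triangle_j$ for the subtree
consisting of $j$ and its descendants.

A \emph{strategy} is a point $x=(x_j)_{j\in\J}$ of $X:=\prod_j X_j$. Its
\emph{reach weights} $\pi_j(x)\in[0,1]$ are defined by
\[
  \pi_r(x):=1,\qquad \pi_k(x):=\pi_j(x)\,x_{j,a}\quad\text{for }k\in\C_{j,a}.
\]
For a vector $u\in\R^{\J}$ we abbreviate its weighted sum over the children of
$j$ by
\[
  x_j[u]:=\sum_{a\in A_j}\sum_{k\in\C_{j,a}}x_{j,a}\,u_k .
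\]
Thus $\pi_j(x)\,x_j[u]$ is the sum of $\pi_k(x)\,u_k$ over the children $k$ of
$j$. Every point other than $r$ is a child exactly once, so
\begin{equation}\label{eq:cancel}
  \sum_{j\in\J}\pi_j(x)\big(u_j-x_j[u]\big)=u_r
  \qquad\text{for all }x\in X\text{ and }u\in\R^{\J}.
\end{equation}
This is the cancellation of the title.

For example, the first player in Kuhn poker has a single-action root $0$ with
children $1,2,3$, one per card. Checking at $i\in\{1,2,3\}$, with probability
$c_i$, can lead to one more decision point $i+3$. Here \eqref{eq:cancel} reads
\[
  (u_0-u_1-u_2-u_3)+\sum_{i=1}^3(u_i-c_iu_{i+3})+\sum_{i=1}^3c_iu_{i+3}=u_0 .
\]

\section{Regret in Sequential Decision Making}

The loss in round $t$ is \emph{separable}, that is,
\begin{equation}\label{eq:loss}
  \ell^t(x):=\sum_{j\in\J}\pi_j(x)\,\ell^t_j(x_j)
\end{equation}
with each $\ell^t_j:X_j\to\R$ convex. Each $\ell^t_j$ has an affine minorant
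and so is bounded below, which makes all the regrets in this paper finite. The
proofs make no other use of convexity.

The \emph{values} of a strategy $x$ form the vector $\hat V^t(x)\in\R^{\J}$
defined from the leaves upward by
\begin{equation}\label{eq:value}
  \hat V^t_j(x):=\ell^t_j(x_j)+x_j[\hat V^t(x)].
\end{equation}
Taking $u=\hat V^t(x)$ in \eqref{eq:cancel} shows that the root value is the
loss:
\begin{equation}\label{eq:root}
  \hat V^t_r(x)=\ell^t(x).
\end{equation}
The learner's values are $V^t:=\hat V^t(x^t)$. The \emph{subtree regret} at
$j$, which is needed only for Theorem~\ref{thm:rec}, is
\[
  R^T_{\triangle_j}:=\max_{\xh\in X}\ \sum_{t=1}^T\big(V^t_j-\hat V^t_j(\xh)\big).
\]

\section{Laminar Regret Decomposition}

In round $t$, the regret minimizer at $j$ is given the \emph{laminar loss}
\[
  \lh^t_j(x_j):=\ell^t_j(x_j)+x_j[V^t].
\]
By \eqref{eq:value}, it incurs $\lh^t_j(x^t_j)=V^t_j$. Its regret against a
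fixed point $\xh_j\in X_j$ is
\[
  G_j(\xh_j):=\sum_{t=1}^T\big(\lh^t_j(x^t_j)-\lh^t_j(\xh_j)\big).
\]

\begin{lemma}\label{lem:main}
$\displaystyle R^T=\max_{\xh\in X}\sum_{j\in\J}\pi_j(\xh)\,G_j(\xh_j)$.
\end{lemma}

\begin{proof}
We have $\ell^t(x^t)=V^t_r$ by \eqref{eq:root}. Expand $V^t_r$ by
\eqref{eq:cancel} with $u=V^t$ and $x=\xh$, and subtract \eqref{eq:loss}:
\[
  \ell^t(x^t)-\ell^t(\xh)
  =\sum_{j\in\J}\pi_j(\xh)\big(V^t_j-\xh_j[V^t]-\ell^t_j(\xh_j)\big)
  =\sum_{j\in\J}\pi_j(\xh)\big(\lh^t_j(x^t_j)-\lh^t_j(\xh_j)\big).
\]
Sum over $t$ and maximize over $\xh$.
\end{proof}

We now read off the two theorems of \citet{Farina19a}, keeping their numbering.
A reader who wants only the regret bound can skip to Theorem~\ref{thm:bound}.

\begin{theorem}\label{thm:rec}
For every $j\in\J$,
\[
  R^T_{\triangle_j}=\sum_{t=1}^T\lh^t_j(x^t_j)
  -\min_{\xh_j\in X_j}\bigg\{\sum_{t=1}^T\lh^t_j(\xh_j)
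  -\sum_{a\in A_j}\sum_{k\in\C_{j,a}}\xh_{j,a}\,R^T_{\triangle_k}\bigg\}.
\]
\end{theorem}

\begin{proof}
Define $\rho\in\R^{\J}$ from the leaves upward by the claimed recurrence,
\[
  \rho_j:=\max_{\xh_j\in X_j}\big\{G_j(\xh_j)+\xh_j[\rho]\big\}.
\]
We must show that $R^T_{\triangle_j}=\rho_j$. Both sides depend only on the
subtree $\triangle_j$, which is itself a decision process, so we may assume
$j=r$. Then $R^T_{\triangle_r}=R^T$ by \eqref{eq:root}. Subtracting
\eqref{eq:cancel} with $u=\rho$ from Lemma~\ref{lem:main} gives
\[
  R^T-\rho_r=\max_{\xh\in X}\sum_{k\in\J}\pi_k(\xh)
  \big(G_k(\xh_k)+\xh_k[\rho]-\rho_k\big).
\]
The $k$th bracket depends only on $\xh_k$ and has supremum $0$. So all brackets
are nonpositive, and they can simultaneously be brought arbitrarily close to
$0$. Since the weights are nonnegative and bounded, the right side is $0$.
\end{proof}

Solving a recurrence first and checking its solution afterwards is the familiar
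verification method of dynamic programming \citep{Puterman94}.

The \emph{laminar regret} at $j$ is the cumulative regret of the local
minimizer, $\hat R^T_j:=\max_{\xh_j\in X_j}G_j(\xh_j)$. It may be negative.

\begin{theorem}\label{thm:bound}
$\displaystyle R^T\le\max_{\xh\in X}\sum_{j\in\J}\pi_j(\xh)\,\hat R^T_j$.
\end{theorem}

\begin{proof}
In Lemma~\ref{lem:main}, $G_j(\xh_j)\le\hat R^T_j$ and $\pi_j(\xh)\ge0$.
\end{proof}

\begin{corollary}\label{cor:sum}
$R^T\le\sum_{j\in\J}\max\{\hat R^T_j,0\}$. In particular, sublinear laminar
regret at every decision point implies sublinear regret on $X$.
\end{corollary}

\begin{proof}
The weights in Theorem~\ref{thm:bound} lie in $[0,1]$.
\end{proof}

The whole proof of Theorem~\ref{thm:bound} consists of the reindexing
\eqref{eq:cancel}, the display in Lemma~\ref{lem:main}, and one termwise
inequality. The earlier proofs each carry an intermediate quantity through the
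tree: a subtree's regret, its regret against a fixed comparator, or the loss of
a hybrid strategy. They establish a one-step relation for that quantity and then
chain the steps together. Here there is no such quantity and nothing to chain.
For Theorem~\ref{thm:rec} taken alone the original proof is already short, and
the gain is of a different kind: we never split a minimization across subtrees.

\subsection*{Relation to the sequence form}

The sequence-form variables $\mu_{j,a}=\pi_j(x)\,x_{j,a}$ satisfy
$\sum_b\mu_{r,b}=1$, and $\sum_b\mu_{k,b}=\mu_{j,a}$ for $k\in\C_{j,a}$
\citep{Stengel96}. Equation~\eqref{eq:cancel} is the sum of these constraints
with multipliers $u_k$. In this light, the laminar losses come from using the
learner's own values as multipliers for the constraints that link each decision
point to its parent.

\section{Application Domains}

\paragraph{Extensive-form games.}
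If each $X_j$ is a full simplex and the $\ell^t_j$ are the linear losses induced
by the other players and chance, the laminar losses are the negated
counterfactual values. Corollary~\ref{cor:sum} is then the CFR bound of
\citet{Zinkevich07}. Smaller sets $X_j$ give perturbed games, and adding a
convex term to each $\ell^t_j$ gives games with dilated regularizers. Since the
hypotheses and conclusions above are those of \citet{Farina19a}, their
applications to these settings are unchanged.

\paragraph{Shared decision points.}
Suppose a point may lie in several sets $\C_{j,a}$, so that $\J$ is a directed
acyclic graph whose only source is $r$. Regret minimization on such graphs, with
linear losses, arises in team games \citep{Zhang23}. Two children can now have
common descendants, so separate minimization over their subtrees would need an
additional argument. Our proofs need only the definition
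\[
  \pi_k(x):=\sum_{(j,a)\,:\,k\in\C_{j,a}}\pi_j(x)\,x_{j,a}\qquad(k\ne r).
\]
This says exactly that the coefficient of $u_k$ on the left of
\eqref{eq:cancel} is zero. The weights are nonnegative, and $\pi_k(x)$ is at
most the number of paths from $r$ to $k$. Hence Lemma~\ref{lem:main} and
Theorems~\ref{thm:rec} and~\ref{thm:bound} hold with the same proofs.

\section{Conclusions and Future Research}

Both parts of the laminar regret decomposition follow from \eqref{eq:cancel}.
Applied to the learner's values, it gives the regret bound. Applied in addition
to the solution of the recurrence, it gives the exact subtree regrets. A natural
next question is whether decompositions for stronger notions of regret, such as
the trigger regret of \citet{Celli20}, can be shortened in the same way.

\end{document}
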